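\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On empirical meaning of statistical models for sequences
generated by probabilistic machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V'yugin showed that a probabilistic machine can generate sequences which
fit no computable probability distribution. We show that allowing the
distribution itself to be generated by a probabilistic machine does not
repair this. We construct a machine which, with probability close to $1$,
outputs a noncomputable sequence $\omega$ with the following property.
For every parameter $\theta$ outside a fixed set of a priori measure zero,
no sequence computable from $\omega$ is Martin-L\"of random with respect to
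any continuous measure computable from $\theta$. We also prove that an
oracle computes a distribution fitting almost all outputs of all
probabilistic machines if and only if it has PA degree or is almost
everywhere dominating. On Bernoulli sequences, the a priori measure is shown
to be equivalent to the Bayesian mixture with the universal prior.
\end{abstract}

\section{Introduction}

We study which statistical models are needed to describe the infinite
sequences that probabilistic machines produce.

In the terminology of V'yugin~\cite{Vyu08}, a set of sequences has
``empirical meaning'' if some probabilistic machine outputs an element of
it with positive probability. Otherwise the set is called negligible.
V'yugin~\cite{Vyu82,Vyu08} proved that a machine can output, with probability
close to $1$, a noncomputable sequence which computes no Martin-L\"of
random sequence. Using such a sequence as the bias of a coin, he concluded
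that Bayesian mixtures with computable priors miss some meaningful
Bernoulli sequences (see also Porter~\cite{Por19}).

These Bernoulli sequences still have a statistical explanation: a machine
generates a parameter $\theta$, and the data are random with respect to a
distribution computable from $\theta$. Does every generated noncomputable
sequence have an explanation of this kind? The distribution concentrated on
the data explains nothing, so we ask for a continuous distribution, or at
least for one of which the data are not an atom. Reimann and
Slaman~\cite{ReS15} proved that all but countably many sequences are random
with respect to some continuous measure. Thus a model exists, and the
question is whether its parameter can have empirical meaning.

Section~\ref{sec-gen} gives two reasons to expect a positive answer.
Theorem~\ref{th-bayes} implies that, for Bernoulli sequences, the Bayesian
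approach becomes complete when Levin's a priori measure is used as the prior.
Proposition~\ref{pr-gen} shows that generated parameters can explain even
sequences which compute no Martin-L\"of random sequence.

Our main result, Theorem~\ref{th-main}, shows that the answer is negative.
A machine outputs, with probability close to $1$, a noncomputable sequence
$\omega$ such that the parameters of all continuous models for $\omega$,
and for everything computable from $\omega$, lie in one fixed negligible
set. The family of distributions is arbitrary, no estimator is assumed, and
the parameter may depend on the data in any way. One consequence is that
such sequences cannot be generated as distinct terms of an infinite
exchangeable series of trials. Proposition~\ref{pr-iso} shows that the
theorem becomes false if the processing of $\omega$ may use the parameter.

Theorem~\ref{th-oracle} determines what it takes to model all generated
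sequences. An oracle suffices exactly when it has PA degree or is almost
everywhere dominating, and one machine defeats all other oracles at once.

The earlier refinements of V'yugin's theorem known to us concern what the
output computes. The output can be $1$-generic (Kurtz~\cite{Kur81}; see
H\"olzl and Porter~\cite{HoP22}), it can be diagonally noncomputable without
computing a random sequence (Bienvenu and Patey~\cite{BiP17}), and its Turing
degree can have infinitely many different types~\cite{Vyu21}. These results
do not address models which depend on a parameter, and by
Proposition~\ref{pr-gen} even $1$-genericity does not exclude such models.
Closer in spirit is the theorem of Barmpalias and Wang~\cite{BaW24} that
perfect trees all of whose paths are random form a negligible set.

Theorem~\ref{th-main} is proved in Appendix~\ref{app}. The random delays
used there come from V'yugin's and Kurtz's constructions, in the
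``fireworks'' form of Rumyantsev and Shen~\cite{RuS14}. The new step is to
synchronize different runs of the machine in groups which are small for
most continuous models simultaneously.

\section{Preliminaries}\label{sec-prel}

We keep the notation of~\cite{Vyu08}. The sets of finite and infinite
binary sequences are $\Xi$ and $\Omega$. We write $\Lambda$ for the empty
string, $l(x)$ for length, $\subseteq$ for the prefix relation, $\omega^n$ for
the prefix of length $n$, and $\Gamma_x$ for the interval of all infinite
extensions of $x$. A {\it simple set} is a finite union of intervals. We
abbreviate $P(\Gamma_x)$ to $P(x)$ and denote the uniform measure by $L$.
A pair $(\theta,\alpha)$ is identified with the interleaved sequence
$\theta\oplus\alpha$, and $\le_T$ is Turing reducibility.

A {\it computable operation} is given by a total computable monotone map
$F:\Xi\to\Xi$. Its value $F(\xi)=\sup_nF(\xi^n)$ on $\xi\in\Omega$ may be
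finite or infinite. We fix an effective list $F_1,F_2,\dots$ of all computable
operations. A {\it probabilistic machine} is a computable operation applied to
an $L$-distributed {\it seed} $\xi$.

Let $M$ be the universal lower semicomputable semimeasure, and let $\bar M$ be
the largest measure below it. For some machine $F$ we have
$\bar M(A)=L\{\xi:F(\xi)\in A\}$ for all Borel $A\subseteq\Omega$, and for
any other machine this probability is at most a constant times $\bar M(A)$
(see~\cite{ZvL70,LeV77,HoP22}). So $A$ is {\it negligible} exactly when
$\bar M(A)=0$.

A {\it computable family} is an oracle algorithm which, for $\theta$ in its
domain, computes the values $P_\theta(x)$ of a probability measure to any
requested precision. The domain need not be all of $\Omega$. We write
$I_\theta$ for the set of sequences Martin-L\"of random with respect to
$P_\theta$ relative to $\theta$. Outside the domain we put $P_\theta=0$ and
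$I_\theta=\emptyset$. For the Bernoulli family $B_\theta$, with bias
$0.\theta_1\theta_2\dots$, the elements of $\cup_\theta I_\theta$ are the
{\it Bernoulli sequences}.

A measure is {\it continuous} if it has no atoms. By compactness this means
that $\max_{l(x)=n}P(x)\to0$. The {\it continuous part} $P^\circ$ of $P$ is
obtained by removing all atoms.

Randomness always means Martin-L\"of randomness, with respect to $L$ unless
another measure is named. We use the following standard results
(see~\cite{DoH10,SUV17}). In them $P$ and $Q$ are probability measures
computable from $\theta$.
\begin{itemize}
\item[(F1)] (de Leeuw, Moore, Shannon and Shapiro.) If $\alpha$ is
noncomputable then $\{\alpha\}$ is negligible.
\item[(F2)] (Solovay.) If the sets $O_k$ are uniformly effectively open
relative to $\theta$ and $\sum_kP(O_k)<\infty$, then a sequence $P$-random
relative to $\theta$ lies in only finitely many of them.
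\item[(F3)] (van Lambalgen.) If $\alpha$ is $P$-random relative to $\theta$
and $\rho$ is $Q$-random relative to $\theta\oplus\alpha$, then $\alpha$ is
$P$-random relative to $\theta\oplus\rho$.
\item[(F4)] (Ku\v cera, G\'acs.) Every sequence is computable from a random
sequence.
\item[(F5)] (Ku\v cera.) A set of positive $L$-measure which is effectively
closed relative to $\theta$ contains a tail of every sequence random
relative to $\theta$.
\end{itemize}

\section{Randomness with respect to generated parameters}\label{sec-gen}

A machine can produce a pair $(\theta,\alpha)$ with $\alpha\in I_\theta$ by
generating $\theta$ and then sampling $P_\theta$. We show that, up to
negligible sets, it can do nothing else. Without a parameter this is a
result of Levin (see~\cite{LeV77,Vyu21}). Our proof follows the argument by
which Miller and Yu~\cite{MiY08} transfer relative randomness along a Turing
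reduction. Put $A_\theta=\{\alpha:(\theta,\alpha)\in A\}$.

\begin{theorem}\label{th-bayes}
Let $P_\theta$ be a computable family, and let $A$ be a Borel subset of
$\{(\theta,\alpha):\alpha\in I_\theta\}$. Then $\bar M(A)>0$ if and only if
$$
\int P_\theta(A_\theta)\,d\bar M(\theta)>0.
$$
\end{theorem}
{\it Proof}. The integral defines a finite Borel measure $J$ on pairs.
Generate $\theta$ according to $\bar M$ from one half of the seed, and sample
$P_\theta$ using the other half. The output lies in $A$ with probability
$J(A)$. Hence $J(A)>0$ implies $\bar M(A)>0$.

Now let $J(A)=0$. Choose open sets $O_k\supseteq A$ with $J(O_k)\le4^{-k}$.
By Markov's inequality and the Borel--Cantelli lemma, $\bar M$-almost every
$\theta$ satisfies
\begin{equation}\label{eq-sec}
P_\theta((O_k)_\theta)\le2^{-k}\quad\mbox{for all large }k.
\end{equation}
By (F4), some random sequence $\rho$ computes an enumeration of the sets
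$O_k$.

Suppose that a machine $F$ outputs an element of $A$ with positive
probability. Then there is a seed $\xi$, random relative to $\rho$, such that
$F(\xi)=(\theta,\alpha)\in A$ and (\ref{eq-sec}) holds. By (F3), $\rho$ is
random relative to $\xi$, and hence relative to $\theta\oplus\alpha$. Since
$\alpha\in I_\theta$, a second application of (F3) shows that $\alpha$ is
$P_\theta$-random relative to $\theta\oplus\rho$. But $\alpha$ lies in all the
sets $(O_k)_\theta$, contrary to (F2). $\triangle$

\begin{corollary}\label{cor-bern}
The restriction of $\bar M$ to the Bernoulli sequences has the same null sets
as the mixture $\int B_\theta\,d\bar M(\theta)$.
\end{corollary}
{\it Proof}. For the Bernoulli family, every element of $I_\theta$ computes
$\theta$ (Kjos-Hanssen~\cite{Kjo10}). There are only countably many
reductions. Therefore a Borel set $A$ of Bernoulli sequences is negligible
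exactly when $\{(\theta,\alpha):\alpha\in A\cap I_\theta\}$ is negligible.
Apply Theorem~\ref{th-bayes} to this set. $\triangle$

Families without an estimator explain more. Recall that a sequence is
{\it $1$-generic} if it lies on the boundary of no effectively open set.
Such sequences form a non-negligible set~\cite{Kur81} and compute no random
sequence~\cite{DeK87}.

\begin{proposition}\label{pr-gen}
There is a computable family such that, for every $1$-generic $\theta$, the
measure $P_\theta$ is continuous and $P_\theta$-almost all sequences are
$1$-generic.
\end{proposition}
{\it Proof}. Read $\theta$, two bits at a time, as a list of conditional
probabilities $P_\theta(x1\mid x)\in\{0,\frac12,1\}$, with the strings $x$
ordered by length. A $1$-generic $\theta$ assigns $\frac12$ to all strings of
infinitely many lengths. Hence $P_\theta$ is continuous.

Let $O$ be effectively open with closure $\bar O$. Suppose that
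$P_\theta(O)<r<P_\theta(\bar O)$ for a rational $r$. For each $n$, the
intervals $\Gamma_x$ with $l(x)=n$ which meet $O$ have total measure $>r$.
Assigning probabilities $0$ and $1$ from length $n$ onward, we can direct all
this measure into intervals contained in $O$. Thus $\theta$ lies on the
boundary of the effectively open set $\{\theta':P_{\theta'}(O)>r\}$, a
contradiction. So the boundary of every effectively open set is
$P_\theta$-null. $\triangle$

\section{Sequences which generated parameters do not explain}\label{sec-main}

We now state the main result.

\begin{theorem}\label{th-main}
There are a Borel set $Z\subseteq\Omega$ and a negligible set
$N\subseteq\Omega$ with the following properties.
\begin{itemize}
\item[(a)] For every $\epsilon>0$, some probabilistic machine outputs, with
probability $>1-\epsilon$, a noncomputable sequence $\omega$ such that every
noncomputable $\alpha\le_T\omega$ belongs to $Z$.
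\item[(b)] If $\theta\notin N$ and $P$ is a continuous probability measure
computable from $\theta$, then no element of $Z$ is $P$-random relative to
$\theta$.
\item[(c)] If $\theta\notin N$ and $P$ is any probability measure computable
from $\theta$, then $P^\circ(Z)=0$.
\end{itemize}
\end{theorem}
The proof is given in Appendix~\ref{app}.

A computable sequence is never random with respect to a continuous measure.
So the conclusion of (b) holds for all $\alpha\le_T\omega$. Taking $P=L$
gives V'yugin's theorem in the form stated in the Introduction.

For measures with atoms we obtain a statement about pairs generated
together.

\begin{corollary}\label{cor-atom}
For every computable family, the set of pairs $(\theta,\alpha)$ such that
$\alpha\in Z\cap I_\theta$ and $P_\theta\{\alpha\}=0$ is negligible.
\end{corollary}
{\it Proof}. The section of this set at $\theta$ has $P_\theta$-measure
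$P^\circ_\theta(Z)$. Apply (c) and Theorem~\ref{th-bayes}. $\triangle$

A machine can output infinitely many distinct independent elements of $Z$,
by using (a) with rapidly decreasing values of $\epsilon$. It cannot produce
them as repetitions of a single experiment.

\begin{corollary}\label{cor-exch}
Let the output of a machine be read as a series $\alpha_1,\alpha_2,\dots$ of
elements of $\Omega$. Suppose that, conditionally on the output being
infinite, this series is exchangeable. Then, almost surely on that event,
every term which belongs to $Z$ occurs infinitely often.
\end{corollary}
{\it Proof}. By de Finetti's theorem, the terms are independent with common
distribution $P$, given a random probability measure $P$. By Hoeffding's
inequality and the Borel--Cantelli lemma, the following holds almost surely
for all large $m$: each $x$ with $l(x)\le m$ occurs as a prefix among the first
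$8^m$ terms with frequency within $2^{-m}$ of $P(x)$. Hence the output almost
surely computes $P$. It also almost surely lies outside $N$, so
$P^\circ(Z)=0$. Thus a term in $Z$ is almost surely an atom of $P$, and every
atom recurs infinitely often. $\triangle$

In Theorem~\ref{th-main} the reduction $\alpha\le_T\omega$ has no access to
$\theta$. This restriction is necessary: relative to a suitable generated
parameter, almost every generated noncomputable sequence is Turing equivalent
to fair coin tossing. The next statement also sharpens, for almost all
oracles, the join theorem of Barmpalias, Day and Lewis-Pye~\cite{BDL14}.

\begin{proposition}\label{pr-iso}
For $L$-almost every $\xi$ and every noncomputable $\omega\le_T\xi$, there
are $\theta$ and $\rho$ such that $\theta\oplus\rho$ is random and
$\theta\oplus\omega\equiv_T\theta\oplus\rho\equiv_T\xi$.
\end{proposition}
{\it Proof}. Fix an operation $F$. For every string $\tau$ we pair some of its
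extensions. At step $n\ge l(\tau)+2$, consider the extensions of length $n$
which have no prefix paired at an earlier step. Among them choose a maximal
family of disjoint pairs $(y_0,y_1)$ such that $F(y_0)$ and $F(y_1)$ are
incomparable. By Kraft's inequality we can effectively give the pairs
prefix-free codewords, of length $n-l(\tau)-1$ at step $n$.

If $\xi,\xi'\in\Gamma_\tau$ have no paired prefixes, then $F(\xi)$ and
$F(\xi')$ are comparable, by maximality. So such seeds give at most one
infinite output. By (F1), almost every seed $\xi$ with noncomputable
$\omega=F(\xi)$ therefore has an infinite chain of prefixes
$\Lambda=\tau_0\subseteq\tau_1\subseteq\dots$, where $\tau_k$ belongs to a
pair constructed for $\tau_{k-1}$. Let $u_k$ be the codeword of this pair, and
let the bit $\rho_k$ indicate which member is $\tau_k$. Put
$\theta=u_1u_2\dots$ and $\rho=\rho_1\rho_2\dots$.

Both sequences are computable from $\xi$. Conversely, from $\theta$ and the
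chain up to $\tau_{k-1}$ we find the next pair, and either $\rho_k$ or $\omega$
identifies $\tau_k$ in it. This proves the equivalences.

For fixed $k$, the rectangles $\Gamma_{u_1\dots u_k}\times\Gamma_{\rho^k}$
corresponding to different $\tau_k$ are disjoint, and each has uniform measure
$L(\tau_k)$. Taking $k\ge\max(l(u),l(v))$, we see that the seeds mapped into
$\Gamma_u\times\Gamma_v$ have measure at most $L(u)L(v)$. Hence preimages of
null sets are null, and $\theta\oplus\rho$ is almost surely random.
$\triangle$

\section{Randomness with respect to a fixed oracle}\label{sec-oracle}

We now determine the parameters from which a model for all generated
sequences can be computed.

Let $\varphi_n$ be the standard list of partial computable functions, and let
$u(n)=\varphi_n(n)\bmod2$. An oracle has {\it PA degree} if it computes a total
$\{0,1\}$-valued extension of $u$. Such an oracle computes an element of every
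nonempty effectively closed subset of $\Omega$ (see~\cite{DoH10}).

An oracle is (uniformly) {\it almost everywhere dominating}~\cite{DoS04} if it
computes a function which, for $L$-almost all $\xi$, eventually exceeds every
total function computable from $\xi$. Kjos-Hanssen, Miller and
Solomon~\cite{KMS12} proved that $\theta$ has this property if and only if
every sequence random relative to $\theta$ is random relative to the halting
problem $0'$.

Jockusch~\cite{Joc72} proved that an oracle computes a list containing all
computable sets exactly when it is high or has PA degree. The next theorem is
a probabilistic counterpart. Its proof uses his idea of completing $u$ under
a time bound, and the majority vote of Jockusch and Soare~\cite{JoS72}.

\begin{theorem}\label{th-oracle}
For every $\epsilon\in(0,1)$ there is a machine $H$, whose output is infinite
with probability $>1-\epsilon$, such that the following conditions are
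equivalent for every $\theta$.
\begin{itemize}
\item[(i)] $\theta$ has PA degree or is almost everywhere dominating.
\item[(ii)] $\bar M$ is absolutely continuous with respect to some probability
measure computable from $\theta$.
\item[(iii)] With positive probability, the output of $H$ is infinite and is
random relative to $\theta$ with respect to some probability measure
computable from $\theta$.
\end{itemize}
\end{theorem}
{\it Proof}. Let $D$ be the complement of a level of the universal
Martin-L\"of test relative to $0'$, with $L(D)>1-\epsilon$. Then
$D=\cap_nO_n$ for some uniformly effectively open sets $O_n$. Let $T_n(\xi)$
be the first step by which $\xi$ has been enumerated into all of
$O_1,\dots,O_n$. The $n$th bit of $H(\xi)$ is $u(n)$ if this value is computed
within $T_n(\xi)$ steps, and is $0$ otherwise. It is printed only after
$T_n(\xi)$ has been found. So $H(\xi)$ is infinite exactly when $\xi\in D$.

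(i)$\Rightarrow$(ii). Code probability measures by the binary expansions of
their conditional probabilities. The codes of measures $P\ge M$ form a
nonempty effectively closed set. This settles the case of PA degree.

Now let $f\le_T\theta$ be a dominating function, and let $F$ be a machine with
output distribution $\bar M$. For $c\ge1$, modify $F$ so that, as soon as some
$n$th bit fails to appear within $f(n)+c$ steps, it prints zeros forever. The
modified machines have output distributions $P_c$, uniformly computable from
$\theta$. For almost every seed with infinite $F(\xi)$, one of them outputs
$F(\xi)$. Hence $\bar M$ is absolutely continuous with respect to
$\sum_c2^{-c}P_c$.

(ii)$\Rightarrow$(iii). The sequences which are not random for the given
measure form a null set for that measure, and hence a negligible set.

(iii)$\Rightarrow$(i). By countable additivity, (iii) holds with one fixed
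measure $P$. Assume that $\theta$ does not have PA degree. Let $C_{n,t}$ be
the simple set of all $\alpha$ such that $\alpha_k=u(k)$ whenever
$n\le k\le t$ and $u(k)$ is computed within $t$ steps. These sets decrease in
$t$. Put $C_n=\cap_tC_{n,t}$.

Suppose that $P(C_n)>0$. Choose $x$ with
$P(C_n\cap\Gamma_x)>\frac34P(x)$. For each $k\ge n$, use $\theta$ to find a
bit $i$ with $P\{\alpha\in\Gamma_x:\alpha_k=i\}>\frac13P(x)$. This bit equals
$u(k)$ whenever $u(k)$ is defined. So $\theta$ computes a total extension of
$u$, a contradiction.

Therefore $P(C_n)=0$ for all $n$, and $\theta$ computes a function $t(n)$ with
$P(C_{n,t(n)})<2^{-n}$. If $T_n(\xi)\ge t(n)$ and $\xi\in D$, then
$H(\xi)\in C_{n,t(n)}$, because $T_k\ge T_n$ for $k\ge n$. By (F2), whenever
$H(\xi)$ is $P$-random relative to $\theta$, we have $T_n(\xi)<t(n)$ for all
large $n$. Consequently, for some $c$, the set
$$
\{\xi:T_n(\xi)\le t(n)+c\mbox{ for all }n\}\subseteq D
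$$
has positive measure. It is effectively closed relative to $\theta$. By (F5),
every sequence random relative to $\theta$ has a tail in $D$, and so is random
relative to $0'$. Thus $\theta$ is almost everywhere dominating. $\triangle$

This gives the exact extent of the insufficiency of Bayesian priors found
in~\cite{Vyu08}.

\begin{corollary}
An oracle computes a prior $Q$ such that the restriction of $\bar M$ to the
Bernoulli sequences is absolutely continuous with respect to
$\int B_\theta\,dQ(\theta)$ if and only if it has PA degree or is almost
everywhere dominating.
\end{corollary}
{\it Proof}. By Corollary~\ref{cor-bern}, the condition says that
$\int B_\theta\,d\bar M\ll\int B_\theta\,dQ$. This holds if $\bar M\ll Q$.
Conversely, passing to the limiting frequency of ones gives $\bar M\ll Q$
outside the eventually constant sequences. These can be covered by mixing $Q$
with a computable measure. Now apply Theorem~\ref{th-oracle}. $\triangle$

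\appendix

\section{Proof of Theorem~\ref{th-main}}\label{app}

Define a {\it universal family} $U_\zeta$ by letting $U_{0^i1\xi}$ be the
measure computed by the $i$th oracle algorithm with oracle $\xi$. Let $G$ be
its domain, and let $G^\circ$ be the set of $\zeta\in G$ for which $U_\zeta$ is
continuous. Both sets are countable intersections of effectively open sets.
All integrals below are over $\zeta$ with respect to $L$.

The idea is as follows. For each $\gamma>0$, some program approximates
$U_\zeta$ for all but a fraction $\gamma$ of the parameters. With its advice,
the machine can steer the image of its output into a set which is small for
these parameters. We cannot recognize this program, and waiting for a wrong
one may last forever. So only a small group of runs can wait at a time, and
the exceptional parameters change from group to group. We therefore confine
each group to one of $K$ colour classes, each of measure about $1/K$ for most
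continuous models. Then one group contributes an error of about $\gamma/K$
instead of $\gamma$.

A {\it step function} is a function which depends on finitely many bits of its
argument and is given by a finite table. In
Lemmas~\ref{lem-approx}--\ref{lem-plan} the algorithms exist for each rational
$\gamma\in(0,1)$; we do not claim that they can be found from $\gamma$.

\begin{lemma}\label{lem-approx}
(a) Let $A$ be $G$ or $G^\circ$. There is an algorithm which, given an
effectively open $O\supseteq A$, outputs a simple set $E\subseteq O$ with
$L(E\setminus A)+L(A\setminus E)\le\gamma$.

(b) There is an algorithm which, given $m$ and a rational $\delta>0$, outputs a
step function $\zeta\mapsto q_\zeta$ with the following properties. Each
$q_\zeta$ is a rational measure on $\{0,1\}^m$ of total mass at most $1$, and
$$
L\Bigl\{\zeta:\sum_{l(x)=m}|q_\zeta(x)-U_\zeta(x)|>\delta\Bigr\}\le\gamma.
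$$
\end{lemma}
{\it Proof}. (a) Fix an effectively open $A'\supseteq A$ with
$L(A'\setminus A)<\gamma/3$, and a rational $r$ with $L(A)-\gamma/3<r<L(A)$.
Enumerate $O\cap A'$ until a simple subset $E$ of measure $>r$ appears. Then
$L(E\setminus A)<\gamma/3$ and $L(A\setminus E)\le L(A')-r<2\gamma/3$.

(b) With oracle $\zeta$, compute the values $U_\zeta(x)$, $l(x)=m$, accurately
enough to round them to a rational probability vector with total error at most
$\delta$ when $\zeta\in G$. If the computed values are inconsistent, use any
probability vector. This computation halts on an effectively open set
$O\supseteq G$. Apply (a), let $q_\zeta$ be the computed vector on $E$, and put
$q_\zeta=0$ elsewhere. By compactness this is a step function. The error can
exceed $\delta$ only on $E\setminus G$ and $G\setminus E$. $\triangle$

Write $t^+=\max(t,0)$ and define
$$
h_\zeta(n,\delta)=\sum_{l(x)=n}(U^\circ_\zeta(x)-\delta)^+.
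$$
This quantity is nonincreasing in $n$ and in $\delta$. For fixed $\zeta$ and
$\delta>0$ it vanishes for all large $n$.

\begin{lemma}\label{lem-level}
There is an algorithm which, given a rational $\delta>0$, outputs $n$ such that
the function $h(\zeta)=h_\zeta(n,\delta)$ satisfies
\begin{equation}\label{eq-h}
\int h\le\gamma,\qquad L\{\zeta\in G^\circ:h(\zeta)>0\}\le\gamma.
\end{equation}
\end{lemma}
{\it Proof}. By monotonicity in $n$, we may treat the two inequalities
separately.

For the second, search with oracle $\zeta$ for a length at which all values of
$U_\zeta$ are verified to be $<\delta$. This search halts on an effectively
open set containing $G^\circ$. Take the simple set given by
Lemma~\ref{lem-approx}(a), and output the largest length found on it.

For the first, put $S=\int U^\circ_\zeta(\Omega)$ and
$$
g(n,\delta)=\int\sum_{l(x)=n}\min(U_\zeta(x),\delta),\qquad
r(\delta)=\int\sum_{\alpha}\min(U_\zeta\{\alpha\},\delta),
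$$
where the last sum is over the atoms. Since $\min(\cdot,\delta)$ is monotone and
subadditive,
\begin{equation}\label{eq-g}
S-\int h_\zeta(n,\delta)\le g(n,\delta)\le S-\int h_\zeta(n,\delta)+r(\delta).
\end{equation}
Let $\gamma'=\gamma/7$. By dominated convergence, $r(\delta_0)\le\gamma'$ for
some rational $\delta_0>0$. We may assume that $\delta\le\delta_0$.
Lemma~\ref{lem-approx}(b), with both error parameters equal to $\gamma'$, lets
us compute a rational $\tilde g(n,\delta)$ within $2\gamma'$ of $g(n,\delta)$.

Fix a rational $S'$ strictly between $S-4\gamma'$ and $S-3\gamma'$, and search
for $n$ with $\tilde g(n,\delta)>S'$. Since $\int h_\zeta(n,\delta)\to0$, the
left inequality in (\ref{eq-g}) shows that the search ends. The right
inequality then gives
$\int h_\zeta(n,\delta)\le S-S'+3\gamma'\le\gamma$. $\triangle$

A {\it plan of order $j$} consists of a number $n$, called its {\it level},
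colourings $c_1,\dots,c_j:\{0,1\}^n\to\{1,\dots,4^j\}$, and a program, called
its {\it selector}. Longer sequences inherit the colours of their prefixes of
length $n$.

A {\it request} is a family $(A_x)_{x\in X}$, where $X$ is a nonempty finite
set of strings of length $\ge n$, and $A_x$ consists of $4^{l(x)}$ pairwise
incomparable strings of length $\ge n$. It is an {\it $s$-request} if $c_s$ is
constant on $\cup_xA_x$. The selector {\it answers} a request if it returns one
string $z_x\in A_x$ for each $x\in X$. The set $\cup_x\Gamma_{z_x}$ is then the
{\it target} of the request.

\begin{lemma}\label{lem-plan}
There is an algorithm which, given $j\ge1$, outputs a plan of order $j$ whose
selector answers every request. For this plan there is a function $h\ge0$
which satisfies (\ref{eq-h}) and has the following property.

Let $b\ge1$. For each $s\le j$, let $V_s$ be the union of the targets of at
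most $b4^j$ arbitrary $s$-requests. Let $W$ be the set of sequences which lie
in at least $j/8$ of the sets $V_1,\dots,V_j$. Then
\begin{equation}\label{eq-W}
U^\circ_\zeta(W)\le(b+3)(3/4)^j+h(\zeta)
\end{equation}
for all $\zeta$ outside a set of measure at most $2^{18}b\gamma$.
\end{lemma}
{\it Proof}. Put
$$
K=4^j,\qquad\delta=(\gamma2^{-j}K^{-j})^2,\qquad\kappa=2^{-j}/(jK).
$$
Take $n$ from Lemma~\ref{lem-level}, and increase it so that
$3\cdot2^{-n}/\gamma\le\kappa$. Let $h(\zeta)=h_\zeta(n,\delta)$.

{\it The colourings.} Take $q_\zeta$ from Lemma~\ref{lem-approx}(b) for length
$n$ and accuracy $2^{-j}$. Put $w_\zeta(x)=\min(q_\zeta(x),\delta)$. Then
\begin{equation}\label{eq-w}
U^\circ_\zeta(x)\le w_\zeta(x)+|U_\zeta(x)-q_\zeta(x)|
+(U^\circ_\zeta(x)-\delta)^+.
\end{equation}
Give each $x$ of length $n$ an independent uniformly distributed vector
$c(x)=(c_1(x),\dots,c_j(x))\in\{1,\dots,K\}^j$. For fixed $\zeta$ and $v$, the
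variable $w_\zeta(c^{-1}(v))$ has mean at most $K^{-j}$ and variance at most
$\sum_xw_\zeta(x)^2\le\delta$. Hence
$$
\Delta_\zeta=\sum_v\bigl(w_\zeta(c^{-1}(v))-K^{-j}\bigr)^+
$$
has mean at most $K^j\sqrt\delta=\gamma2^{-j}$. By a finite search, choose $c$
with $\int\Delta_\zeta\le\gamma2^{-j}$. Markov's inequality and (\ref{eq-w})
show that, for $\zeta$ outside a set of measure at most $2\gamma$,
\begin{equation}\label{eq-col}
U^\circ_\zeta\{\alpha:c(\alpha)\in Y\}\le|Y|K^{-j}+2\cdot2^{-j}+h(\zeta)
\end{equation}
simultaneously for all $Y\subseteq\{1,\dots,K\}^j$.

{\it The selector.} Given a request, let $m$ be the largest length in
$\cup_xA_x$. Take $q'_\zeta$ from Lemma~\ref{lem-approx}(b) for length $m$ and
accuracy $2^{-n}$, and put $\bar q=\int q'_\zeta$. Select from each $A_x$ a
string whose interval has the least $\bar q$-measure. This measure is at most
$4^{-l(x)}$, so the target $V$ satisfies
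$$
\bar q(V)\le\sum_{i\ge n}2^i4^{-i}=2^{1-n}.
$$
Call the request {\it bad for $\zeta$} if $U_\zeta(V)>\kappa$. Since
$2^{1-n}/\gamma+2^{-n}\le\kappa$, Markov's inequality shows that each request
is bad on a set of $\zeta$ of measure at most $2\gamma$.

{\it The estimate.} There are at most $bjK$ requests in all. Outside a set of
measure at most $2^{17}b\gamma$, no more than $2^{-16}jK$ of them are bad. Fix
such a $\zeta$ for which (\ref{eq-col}) also holds. The total measure excluded
is at most $2^{18}b\gamma$.

The targets of the requests which are not bad have total $U_\zeta$-measure at
most $bjK\kappa=b2^{-j}$. Mark a pair $(s,i)$ if one of the requests used for
$V_s$ is bad and has $c_s$-colour $i$. Let $\nu(v)$ be the number of $s$ for
which $(s,v_s)$ is marked. Every $\alpha\in W$ outside the targets just
counted satisfies $\nu(c(\alpha))\ge j/8$.

For uniformly distributed $v$, the variable $\nu(v)$ is a sum of independent
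indicators, with total mean at most $2^{-16}j$. Hence the mean of
$2^{16\nu(v)}$ is at most $\exp(j)$. The fraction of vectors with
$\nu(v)\ge j/8$ is therefore at most $\exp(j)4^{-j}\le(3/4)^j$. Together with
(\ref{eq-col}), this gives (\ref{eq-W}). $\triangle$

By {\it plan $j$} we mean $\varphi_j(j)$, provided that this value is defined
and codes a plan of order $j$. Choose indices $j_1<j_2<\dots$ such that $j_k$
is a program for the algorithm of Lemma~\ref{lem-plan} with $\gamma=2^{-k}$.
Let $h_k$ be the function $h$ belonging to plan $j_k$. The construction will
use all plans; only its analysis refers to the indices $j_k$.

A {\it menu} for $(e,x)$ is a set of $4^{l(x)}$ extensions of $x$ whose images
under $F_e$ are pairwise incomparable. Fix an exhaustive search for menus.
When a menu exists, {\it the} menu is the first one found.

\begin{lemma}\label{lem-menu}
If $\alpha=F_e(\omega)$ is infinite and noncomputable, then $(e,x)$ has a menu
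for every prefix $x$ of $\omega$.
\end{lemma}
{\it Proof}. Let $T$ be the enumerable set of all prefixes of the strings
$F_e(y)$ with $x\subseteq y$. If $T$ contains infinitely many strings of the
form $\alpha^m(1-\alpha_{m+1})$, there are arbitrarily many pairwise
incomparable images. Otherwise, for some $m$, all elements of $T$ extending
$\alpha^m$ are prefixes of $\alpha$. Enumerating them would compute $\alpha$.
$\triangle$

{\bf Construction.} Fix a rational $\epsilon>0$. Number all pairs
$(e,\sigma)$, where $\sigma\in\Xi$, by integers $a\ge1$, and call them
{\it stations}. For $a=(e,\sigma)$, let $\beta_a$ be the largest power of two
satisfying
$$
\beta_a\le\epsilon2^{-a-2},\qquad\beta_a\le L(\sigma)/2.
$$
The station fills {\it pools} number $1,2,\dots$ in turn, and initially pool
$1$ is open and empty. A pool is a simple set of seeds, and it is full when
its measure is $\beta_a$. The pools are grouped into consecutive {\it cycles}
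of $L(\sigma)/(2\beta_a)$ pools each. The station also has {\it tasks}
$(a,j,s)$, where $1\le s\le j$, ordered lexicographically.

We describe the runs on all seeds simultaneously and identify a run with its
seed $\xi$. A run has a current output $x$, initially empty. It is {\it free},
{\it searching} at a station, {\it pooled} at a station, or {\it held} by a
task. Initially all runs are free.

At each moment the history of a run is a step function of $\xi$. Every random
choice uses new bits of $\xi$, beyond those on which this step function
depends. Fix a computable function $\pi$ which takes every positive integer
value infinitely often.

Stage $t=1,2,\dots$ consists of four steps. Steps 2--4 are performed for each
of the finitely many stations $a=(e,\sigma)$ visited so far.

{\it Step 1.} Each free run appends a fair random bit to its output. If this
is its $k$th appended bit, it visits the station $a=\pi(k)=(e,\sigma)$. There
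it tosses a coin if it has never tossed at $a$, or if the menu for $(e,x')$ is
found within $t$ steps, where $x'$ was its output at its last toss at $a$. The
toss succeeds with probability $\beta_a$. On success the run starts searching
at $a$.

{\it Step 2.} A run searching at $a$ {\it applies} to the open pool if the
menu for $(e,x)$ is found within $t$ steps. Let $p$ be the number of this pool.
The applicant is {\it admissible} if $\sigma\subseteq\xi$, $l(x)\ge p$,
$l(F_e(x))\ge p$, and it has not been in an earlier pool of the current cycle.

Admit all admissible applicants, unless the measure of the pool would exceed
$\beta_a$. In that case admit a simple set of them which fills it exactly.
This is possible because all the measures involved are dyadic. Admitted runs
become pooled, and the other applicants become free.

{\it Step 3.} Suppose that pool $p$ is full. A task $(a,j,s)$ with $j\le p$ is
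{\it ready} if
\begin{itemize}
\item plan $j$ is computed within $p$ steps and has level at most $p$;
\item the task holds no runs;
\item the runs in the pool which this task has not yet served have measure at
least $\beta_a/2$.
\end{itemize}
The first ready task, if there is one, takes from these unserved runs a simple
set of measure exactly $\beta_a/(2\cdot4^j)$ on which $c_s(F_e(x))$ is constant.
Here $c_s$ is the colouring from plan $j$. Such a set exists because there are
$4^j$ colours. We call it a {\it group}. Its runs are now {\it served} and held
by the task.

Let $X$ be the set of current outputs in the group, and let $A_x$ be the image
under $F_e$ of the menu for $(e,x)$. All strings in $A_x$ extend $F_e(x)$, so
$(A_x)_{x\in X}$ is an $s$-request. The task submits it to the selector of plan
$j$.

Whether or not a group was taken, all remaining runs in the pool become free,
and pool $p+1$ opens.

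{\it Step 4.} If the request of a held group is answered within $t$ steps,
each run in the group replaces its output $x$ by the element of its menu whose
image is $z_x$. It then becomes free.

Outputs are only ever extended, and each stage is a finite computation. So the
construction defines a probabilistic machine $F$.

Let $V_{a,j,s}$ be the union of the targets of the answered requests of task
$(a,j,s)$. Let $W_{a,j}$ be the set of sequences which lie in $V_{a,j,s}$ for at
least $j/8$ values of $s$. These sets are effectively open, uniformly in $a$
and $j$. Define
$$
Z_\epsilon=\bigcup_a\{\alpha:\alpha\in W_{a,j_k}\mbox{ for infinitely many }k\}.
$$
The groups taken by one task are disjoint. Hence the task $(a,j,s)$ takes at
most $b_a4^j$ groups, where $b_a=2/\beta_a$.

\begin{lemma}\label{lem-inf}
The output of $F$ is infinite and noncomputable with probability
$>1-\epsilon$.
\end{lemma}
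{\it Proof}. A run with finite output eventually remains searching, pooled or
held forever at some station $a=(e,\sigma)$.

A run searches forever at $a$ only after a successful toss made at an output
$x$ for which $(e,x)$ has no menu. After any toss at such an output, successful
or not, it never tosses at $a$ again. The event that this toss occurs at a
given stage is determined before the coin is tossed. So the probability of
searching forever at $a$ is at most $\beta_a$.

At most one pool at $a$ stays open forever, and its measure is at most
$\beta_a$. Each task holds at most one group forever, and these groups have
total measure at most $\sum_jj\beta_a/(2\cdot4^j)\le\beta_a$. Thus the output is
finite with probability at most $3\sum_a\beta_a<\epsilon$.

Fix $\alpha\in\Omega$. The probability that a run appends at least $k$ random
bits, and that the first $k$ of them agree with $\alpha$ at their positions, is
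at most $2^{-k}$. Hence $F(\xi)=\alpha$ has probability $0$. Since there are
only countably many computable sequences, the lemma follows. $\triangle$

\begin{lemma}\label{lem-cover}
For almost every $\xi$ with infinite $\omega=F(\xi)$, every noncomputable
$\alpha\le_T\omega$ belongs to $Z_\epsilon$.
\end{lemma}
{\it Proof}. Suppose not. Then for some $e$ there is a set $B$ of seeds, of
positive measure, on which $\omega$ and $F_e(\omega)$ are infinite and
$F_e(\omega)$ is noncomputable and outside $Z_\epsilon$.

By Lemma~\ref{lem-menu}, every run in $B$ tosses infinitely often at each
station with first coordinate $e$. Almost surely infinitely many of these
tosses succeed. Removing a null set, we may assume that every run in $B$
applies infinitely often at each such station. By the Lebesgue density
theorem, choose $\sigma$ with
\begin{equation}\label{eq-dens}
L(B\cap\Gamma_\sigma)>\tfrac78L(\sigma),
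\end{equation}
and let $a=(e,\sigma)$.

We claim that every pool at $a$ is filled. Suppose that some pool stays open
forever. Then all its admissible applicants are admitted. The earlier pools of
its cycle have total measure $<L(\sigma)/2$, so some run in
$B\cap\Gamma_\sigma$ belongs to none of them. Along this run, both $l(x)$ and
$l(F_e(x))$ tend to infinity. It is therefore eventually admitted and remains
pooled forever. This contradicts the fact that its output is infinite.

Fix $j=j_k$ and $s\le j$. Each task takes only finitely many groups, and the
selector of plan $j$ always answers. So, from some stage on, the task $(a,j,s)$
holds no runs, and neither it nor any earlier task at $a$ takes a group. In
particular it is never ready. For sufficiently late pools, the only possible
reason is that it has already served more than half of the pool. A complete
late cycle consists of disjoint pools of total measure $L(\sigma)/2$. Hence the
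task serves a subset of $\Gamma_\sigma$ of measure at least $L(\sigma)/4$.

Let $E_k\subseteq\Gamma_\sigma$ be the set of runs served by at least $j/8$ of
the tasks $(a,j,1),\dots,(a,j,j)$. Summing over $s$ gives
$$
jL(\sigma)/4\le jL(E_k)+jL(\sigma)/8,
$$
so $L(E_k)\ge L(\sigma)/8$. The runs which lie in infinitely many $E_k$
therefore also have measure at least $L(\sigma)/8$. By (\ref{eq-dens}), one of
them belongs to $B$. For this run, Step 4 ensures that $F_e(\omega)$ lies in
$W_{a,j_k}$ for infinitely many $k$. Thus $F_e(\omega)\in Z_\epsilon$, a
contradiction. $\triangle$

\begin{lemma}\label{lem-null}
Let $P_\theta$ be a computable family. For $\bar M$-almost every $\theta$ in its
domain, $P^\circ_\theta(Z_\epsilon)=0$, and if $P_\theta$ is continuous then
$I_\theta\cap Z_\epsilon=\emptyset$.
\end{lemma}
{\it Proof}. Apply Lemma~\ref{lem-plan} with $\gamma=2^{-k}$ and $b=b_a$ to the
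requests made in the construction. These requests do not depend on $\zeta$.
Put $\lambda_{a,j}=(b_a+3)(3/4)^j$. By the Borel--Cantelli lemma, for almost
every $\zeta$ and every $a$,
$$
U^\circ_\zeta(W_{a,j_k})\le\lambda_{a,j_k}+h_k(\zeta)\quad\mbox{for all large }k.
$$
By (\ref{eq-h}), we have $\sum_kh_k(\zeta)<\infty$ almost everywhere. Also, for
almost every $\zeta\in G^\circ$, we have $h_k(\zeta)=0$ for all large $k$.
Consequently, for almost every $\zeta\in G$, the measure $P=U_\zeta$ has two
properties:
\begin{itemize}
\item[1)] $P^\circ(Z_\epsilon)=0$;
\item[2)] if $P$ is continuous then, for every $a$,
$P(W_{a,j_k})\le\lambda_{a,j_k}$ for all large $k$.
\end{itemize}
Let $F^*$ be a machine with output distribution $\bar M$. For some $i$, we have
$U_{0^i1\xi}=P_{F^*(\xi)}$ whenever $F^*(\xi)$ is infinite and lies in the domain
of the family. Hence $P_\theta$ has properties 1) and 2) for $\bar M$-almost
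every $\theta$ in this domain.

Fix such a $\theta$ for which $P_\theta$ is continuous, and fix $a$. For every
$j$, enumerate $W_{a,j}$. Accept each new interval only after verifying, with
oracle $\theta$, that the accepted set will have $P_\theta$-measure less than
$2\lambda_{a,j}$. The resulting sets $W'_{a,j}$ are uniformly effectively open
relative to $\theta$, and $\sum_jP_\theta(W'_{a,j})<\infty$. By 2),
$W'_{a,j_k}=W_{a,j_k}$ for all large $k$. By (F2), no element of $I_\theta$ lies
in infinitely many of these sets. $\triangle$

Finally, put $Z=\cup_{m\ge2}Z_{1/m}$. Let $N$ be the union of the exceptional
sets in Lemma~\ref{lem-null}, taken over all $\epsilon=1/m$ and all computable
families. This is a countable union, so $N$ is negligible.
Lemmas~\ref{lem-inf} and~\ref{lem-cover} give (a), and Lemma~\ref{lem-null} gives
(b) and (c). This completes the proof of Theorem~\ref{th-main}. $\triangle$

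\end{document}
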